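# Erasing an Arbitrary Baseline Response from a Randomized Trial: The Sharp Cost as a Function of the Number of Dose Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for individualized treatment remove an unknown baseline response from the mean of a transformed outcome, but not from its distribution. We ask when trial data can be turned into a Gaussian regression sample on the treatment effect alone, with vanishing error in total variation. For $n$ patients, $m+1$ dose levels and an effect linear in dose, the smallest possible noise variance has order
$$\frac{n^{1/(m+1)}}{m+1}+\frac{(\log n)^2}{\log\log n},$$
uniformly in $m$ and in the number of covariates. An explicit transformation attains this order under covariate adjusted randomization, and no adaptive design or other transformation improves on it. With a continuous dose, every algorithm and inference procedure for Gaussian regression therefore applies to the trial at a polylogarithmic cost in variance. With a fixed number of levels this fails. Under the continuous learning with errors assumption, for every $m$ there is a single index effect for which no polynomial-time method finds a useful treatment rule from $m+1$ levels, although $m+2$ levels make the task easy.

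## 1 Introduction

Which treatment is best for a patient depends on the treatment effect and not on the baseline response. The baseline is often the more complicated of the two, and with many covariates it cannot be estimated. Much of the methodology of precision medicine is designed to avoid it.

Examples include A-learning (Murphy 2003), modified covariates and outcomes (Tian et al. 2014), and single index models for the interaction (Song et al. 2017; Wu, Wang and Fu 2021). Orthogonal learners attain oracle error bounds when nuisance functions are estimated well enough (Nie and Wager 2021; Kennedy 2023). Ghosh, Ma, Song and Zhong (2021) left the baseline entirely unrestricted. They obtained locally efficient estimators of the index under covariate adjusted randomization, for binary, continuous and categorical treatments.

These methods remove the baseline from an expectation. It remains in the higher moments, and Ghosh et al. turn to the bootstrap because it appears in their asymptotic variance. Procedures that need the whole error distribution, such as exact tests or algorithms that transform the response nonlinearly, lose their guarantees. We study whether the baseline can be removed from the distribution itself.

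Let $x_1,\dots,x_n\in\mathbb R^p$ be the covariates, on which we condition until Section 5. Let $Z_i\in[0,1]$ be the doses. The model of Ghosh et al., scaled to unit error variance, is
$$Y_i=f(x_i)+Z_i\,g(\beta^{\rm T}x_i)+\epsilon_i,\qquad \epsilon_i\ \text{iid}\ N(0,1).\tag{1}$$
Write $f_i=f(x_i)$ and $g_i=g(\beta^{\rm T}x_i)$. We assume only that $|f_i|,|g_i|\le B$ for a known $B>0$. A *transformation* is any randomized map from the data to new responses $\tilde Y_1,\dots,\tilde Y_n$. Its error at noise level $\tau$ is
$$\Delta_n(\tau)=\sup_{f,g,\beta}{\rm TV}\Big\{{\rm law}(\tilde Y_1,\dots,\tilde Y_n),\ \bigotimes_{i=1}^nN(g_i,\tau^2)\Big\}.$$
The infimum over transformations is the deficiency of Le Cam (1964). We say that the baseline is *erased* if $\Delta_n(\tau)\to0$.

We make four contributions. First, we construct a transformation that erases the baseline one patient at a time, without estimating any function. Second, we prove that its noise variance has the optimal order for every number of dose levels, among all designs and transformations. Third, we find the optimal order for polynomial dose effects and categorical treatments. Fourth, we show that each additional dose level can separate intractable from tractable learning of a treatment rule. Only the hardness half of this last result rests on a computational assumption.

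Several ingredients have precedents.

- Moments of a random slope can be identified by varying the regressor (Beran and Hall 1992). Support conditions are given by Hermann and Holzmann (2021) and Botosaru and Powell (2026).
- Distributions with equal projections go back to Heppes (1956) and Bélisle, Massé and Ransford (1997), whose constructions we adapt.
- Rejection sampling converts one experiment into another in Brennan, Bresler and Huleihel (2018) and, through signed kernels, in Lou, Bresler and Pananjady (2024).
- Our hardness proof extends the reduction for periodic neurons of Song, Zadik and Bruna (2021).

Asymptotic equivalence results for regression (Grama and Nussbaum 2002) require smoothness and have no unrestricted nuisance function. The computational theory of single index models (Damian et al. 2024; Chen et al. 2026; Defilippis et al. 2026) has no baseline. To our knowledge, neither the cost of erasing a baseline nor the hardness result of Section 5 appears in the literature.

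Section 2 describes the transformation and Section 3 gives its properties and its optimality. Section 4 treats other treatment models, Section 5 treats computation, and Section 6 concludes. Conditions and proofs are in the Supplementary Material.

## 2 Construction of baseline-free responses

Throughout, $N$ is a standard normal variable with density $\varphi$, and $H_r(v)=E(v+\mathrm iN)^r$ is the $r$th Hermite polynomial. We use the standard identities
$$E\{H_r(N)H_s(N)\}=r!\,I(r=s),\quad EH_r(\mu+N)=\mu^r,\quad \frac{\varphi(v-\mu)}{\varphi(v)}=\sum_{r\ge0}\frac{\mu^rH_r(v)}{r!}.\tag{2}$$

### 2.1 Basic transformation

Ghosh et al. start from $\{Z_i-E(Z_i)\}Y_i/{\rm var}(Z_i)$, which has mean $g_i$. Under equal allocation to doses 0 and 1, its variance is $4+(2f_i+g_i)^2$. The baseline is thus visible in the second moment.

With more doses, higher powers of $g_i$ can also be isolated, because $g_i^r$ is the leading coefficient of the polynomial $z\mapsto(f_i+zg_i)^r$. Suppose that known weights $\ell_r$ satisfy, for a constant $A\ge1$,
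$$E\{\ell_r(x_i,Z_i)Z_i^j\}=I(j=r)\quad(0\le j\le r),\qquad|\ell_r|\le A^r,\qquad 1\le r\le m.\tag{3}$$
Then
$$E\{\ell_r(x_i,Z_i)(u+Z_ig_i)^r\}=g_i^r\quad\text{for every }u.\tag{4}$$

Section A.1 constructs such weights, with $A=90/\pi_0$, for two kinds of covariate adjusted design. The first has $m+1$ equally spaced doses, each with probability at least $\pi_0/(m+1)$. The second has a continuous dose with density at least $\pi_0$, in which case we write $m=\infty$.

### 2.2 Proposed transformation

By (2), the target density is a power series in $g_i$. We replace each power by an estimate from patient $i$ alone and sample from the result. The estimates must be bounded for the result to be a density, and their size determines $\tau$.

Put $L=\lceil\log n/\log\log n\rceil$, $k=4L$, $M=\min(m,k)$ and $V=4\sqrt{\log n}$. Define
$$\chi(y)=e^{-y^2/8}\sum_{j<k}\frac{(y^2/8)^j}{j!},\qquad\psi_r(y)=E\{(y+\mathrm iN)^r\chi(y+\mathrm iN)\}.$$
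Each $\psi_r$ is a real polynomial times $e^{-y^2/6}$. The following steps are carried out independently for each patient.

1. Compute $W_r=\ell_r(x_i,Z_i)\psi_r(Y_i)$ for $1\le r\le M$.
2. Form $S(v)=\sum_{r=1}^MW_rH_r(v)/(r!\,\tau^r)$.
3. Draw $v\sim N(0,1)$ and accept it with probability $\frac23\{1+S(v)I(|v|\le V)\}$. Repeat until a draw is accepted, and set $\tilde Y_i=\tau v$.

**Remark 1.** For the values of $\tau$ used below, the acceptance probability lies in $[1/3,1]$. Given the weights, each patient costs an expected number of arithmetic operations polynomial in $\log n$. The index structure is not used, so $g_i$ may be any bounded function of $x_i$.

### 2.3 A simpler transformation for unknown errors

If the error distribution is unknown, we absorb the error into the baseline and write $U_i=f_i+\epsilon_i$. Given a number $u_n$ with ${\rm pr}(|U_i|>u_n)\le n^{-2}$ for all $i$, replace Step 1 by
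$$W_r=\ell_r(x_i,Z_i)\,Y_i^r\,I(|Y_i|\le u_n+B).\tag{5}$$

## 3 Large sample properties and inference

For $1\le m\le\infty$ define
$$\tau_{n,m}^2=\frac{n^{1/(m+1)}}{m+1}+\frac{(\log n)^2}{\log\log n},$$
where the first term is zero if $m=\infty$. The number $m$ may depend on $n$.

**Theorem 1.** *Assume Condition C1 of Section A.1. There are $C$ and $n_0$, depending only on $A$ and $B$, such that for $n\ge n_0$ and $\tau>C\tau_{n,m}$ the transformation of Section 2.2 satisfies*
$$\Delta_n(\tau)\le(C\tau_{n,m}/\tau)^{m+1}+1/n.$$

The next theorem shows that neither term of $\tau_{n,m}^2$ can be improved. It allows $Z_i$ to depend on all the covariates and on all earlier doses and responses. It also allows transformations that pool patients and have unlimited running time.

**Theorem 2.** *For every $\delta>0$ there are $c>0$ and $n_0$, depending only on $\delta$ and $B$, with the following property. Let $n\ge n_0$, $1\le m\le\infty$, and let $x_1,\dots,x_n$ be distinct. Consider any design with doses in a prespecified set of $m+1$ points of $[0,1]$, or anywhere in $[0,1]$ if $m=\infty$. If $\tau\le c\tau_{n,m}$, every transformation has $\Delta_n(\tau)\ge1-\delta$.*

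Erasing the baseline therefore takes variance of order $n^{1/2}$ with two doses and $n^{1/3}$ with three. The order reaches its floor $(\log n)^2/\log\log n$ at about $\log n/(3\log\log n)$ levels. The two terms have different causes. The first arises because $m+1$ doses do not identify the $(m+1)$th moment of the effects. The second arises because probabilities must be nonnegative, and it remains when all moments are identified.

Knowledge of the error law matters little.

**Theorem 3.** *Assume C1, and let $Y_i=U_i+Z_ig_i$ with $|g_i|\le B$. Let the $U_i$ be independent of each other and of the doses, with arbitrary unknown laws satisfying ${\rm pr}(|U_i|>u_n)\le n^{-2}$. Then Theorem 1 holds for the transformation of Section 2.3, uniformly over these laws, with $\tau_{n,m}^2$ replaced by*
$$\frac{n^{1/(m+1)}}{m+1}+(1+u_n^2)\log n.$$

With a continuous dose, the variance needed is thus $O\{(\log n)^2\}$ for uniformly sub-Gaussian errors, which may be heteroscedastic. It is $O(\log n)$ for bounded responses.

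The definition of total variation gives the following consequence.

**Corollary 1.** *Take any procedure for the regression model with independent $N(g_i,\tau^2)$ responses, and any loss with values in $[0,1]$. When the procedure is applied to $(x_i,\tilde Y_i)$, its risk differs from its regression risk by at most $\Delta_n(\tau)$, for every baseline.*

For example, a confidence set for the effective treatment region $\{x:g(\beta^{\rm T}x)>0\}$ keeps its regression coverage up to $\Delta_n(\tau)$. As another example, the knockoff+ filter controls the false discovery rate at level $\alpha$ in a full-rank Gaussian linear model with $n\ge2p$ (Barber and Candès 2015). For a linear link it therefore selects predictive covariates with false discovery rate at most $\alpha+\Delta_n(\tau)$. This needs no model for the baseline or for the covariates.

Procedures that use the data only through averages need no added noise.

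**Corollary 2.** *Assume C1 with $m\ge k$. For every function $\phi$ with $|\phi|\le1$ there is an explicit function $\hat\phi$ with $|\hat\phi|\le n^{o(1)}$ such that, for large $n$,*
$$|E\hat\phi(x_i,Z_i,Y_i)-E\phi(x_i,g_i+N)|\le1/n.$$
*The bounds are uniform in $\phi$, $f$, $g$, $\beta$ and $p$.*

Every bounded average of the baseline-free regression, at the original noise level, can thus be estimated at rate $n^{-1/2+o(1)}$.

## 4 Erasure for polynomial dose effects and categorical treatments

The other two models of Ghosh et al. have the form
$$Y_i=\boldsymbol\theta_i^{\rm T}\mathbf b(Z_i)+\epsilon_i,\qquad\boldsymbol\theta_i=\{f(x_i),g^{(1)}(\beta^{\rm T}x_i),\dots,g^{(K)}(\beta^{\rm T}x_i)\}^{\rm T}\in[-B,B]^{K+1}.$$
For polynomial dose effects, $\mathbf b(z)=(1,z,\dots,z^K)^{\rm T}$ on $[0,1]$. For categorical treatments, $\mathbf b(z)$ consists of 1 and the $K$ treatment indicators. We allow any bounded $\mathbf b$.

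The target is now $N(\mathbf c^{\rm T}\boldsymbol\theta_i,\tau^2)$ for a nonzero contrast $\mathbf c=(0,c_1,\dots,c_K)^{\rm T}$, and the $x_i$ are distinct. Call $v_n$ the *critical variance* if both of the following hold:

- whenever $\tau^2/v_n\to\infty$, some design and transformation give $\Delta_n(\tau)\to0$;
- whenever $\tau^2/v_n\to0$, all designs and transformations give $\Delta_n(\tau)\to1$.

**Theorem 4.** *Let $d$ be the least degree of a homogeneous polynomial that vanishes at $\mathbf b(z)$ for every available treatment $z$, but not at $\mathbf c$.*

1. *If $2\le d<\infty$, the critical variance is $n^{1/d}$.*
2. *For categorical treatments it is $n^{1/2}$ for every contrast.*
3. *For polynomial dose effects it is $(\log n)^2/\log\log n$ if $c_1=\dots=c_{K-1}=0$, and $n^{1/2}$ otherwise.*

## 5 Computation when the number of dose levels is fixed

Theorem 2 uses a rich class of effects. We now show that the obstacle persists for polynomial-time methods even if the link is known and the baseline is a known function of the same index.

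Let the covariates be iid $N(0,I_p)$ with $\|\beta\|=1$, and let $p\to\infty$. Patients arrive one at a time. Each dose may depend on the current covariates and on all earlier data. The gain of a dose rule $\hat z:\mathbb R^p\to[0,1]$ over no treatment is $E\{\hat z(X)g(\beta^{\rm T}X)\}$. Its regret is the shortfall from the optimal gain $E\{g(N)_+\}$. A polynomial-time learner must return a rule that can be evaluated in polynomial time.

**Theorem 5.** *Fix $m\ge1$ and $B>0$. There are trigonometric links $g_p$ with $|g_p|\le B$, $Eg_p(N)\to0$ and $\liminf E\{g_p(N)_+\}>0$ for which the following hold.*

1. *Assume Condition C2. For any $m+1$ dose levels there is a trigonometric baseline $f_p(\beta^{\rm T}x)$, with $|f_p|\le B$, under which every polynomial-time design and learner has expected gain tending to zero. Here $\beta$ is uniform on the sphere.*
2. *With any $m+2$ fixed distinct levels, assigned with known probabilities bounded away from zero, a rule computed in $O(np)$ operations has expected regret $O\{(p^{2m+1}/n)^{1/2}\}$. This holds uniformly over $\beta$ and all baselines bounded by $B$.*
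3. *Assume C2, and take the levels and baseline of part 1. Let $0<\eta<1/(m+1)$, $n=\lceil p^{2/\eta}\rceil$ and $\tau^2=n^{1/(m+1)-\eta}$. No polynomial-time design and transformation bring the law of $(X_i,\tilde Y_i)_{i\le n}$ within total variation $o(1)$ of the regression law, uniformly in $\beta$.*

The information for $\beta$ found by Ghosh et al. increases with ${\rm var}(Z\mid X)$, so it is largest under equal allocation to doses 0 and 1. An optimal rule also needs only these two doses. Yet for $m=1$, Theorem 5 shows that this design can make learning intractable, and that one intermediate dose restores tractability.

## 6 Conclusion

When the effect is linear in dose, randomization over many levels removes an arbitrary baseline from the entire distribution of the data. The cost in variance is polylogarithmic and does not depend on the number of covariates. With a fixed number of levels the cost is polynomial, and under C2 the baseline can make learning intractable.

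These results determine orders of magnitude. Our constants are large, and we make no claim about performance at clinical sample sizes. For a smooth link with few covariates, direct estimation loses only a constant factor and remains preferable. The sharp constant in front of $(\log n)^2/\log\log n$ is open.

## Supplementary Material

### A.1 Conditions and construction of the weights

**C1.** The doses are drawn independently, and independently of the errors, from known laws $\pi(\cdot\mid x_i)$ on $[0,1]$. Weights satisfying (3) exist.

**C2** (used only in Theorem 5). Let $\beta$ be uniform on the unit sphere and $X\sim N(0,I_p)$. For every fixed $s>0$, consider independent pairs $(X,\Theta)$ with a common $\beta$, where
$$\Theta=6\sqrt p\,\beta^{\rm T}X+p^{-s}N\pmod{2\pi}.$$
Every classical randomized polynomial-time test has advantage $o(1)$ in distinguishing these from *null pairs*, in which $\Theta$ is uniform and independent of $X$.

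Condition C2 is the continuous learning with errors assumption, in a parameter range covered by the reduction from worst-case lattice problems of Bruna et al. (2021). See Gupte, Vafa and Vaikuntanathan (2022) for classical reductions from ordinary learning with errors. As usual for this problem, we ignore rounding of real numbers.

We now verify (3). For a polynomial $P$ of degree at most $r$, any offset $o$ and any $h>0$, the coefficient of $z^r$ is
$$\frac1{r!\,h^r}\sum_{j=0}^r(-1)^{r-j}\binom rjP(o+jh).$$

On the grid $\{0,1/m,\dots,1\}$, put $w=\lfloor(m+1)/(r+1)\rfloor$ and $h=w/m$. Average this formula over $o=0,1/m,\dots,(w-1)/m$. Each grid point occurs at most once. Dividing its coefficient by its probability defines $\ell_r$. Since $w\ge(m+1)/\{2(r+1)\}$,
$$|\ell_r|\le\frac{2(r+1)}{\pi_0}\,\frac{\{4(r+1)\}^r}{r!}\le(32e/\pi_0)^r.$$

For a continuous dose, take $h=1/(r+1)$, average over $o\in[0,h)$ and divide by the density. The same bound follows. For any fixed $m+1$ distinct levels with probabilities bounded below, divided differences give (3), with $A$ depending on the design.

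### A.2 Proofs of Theorems 1 and 3 and Corollary 2

**Lemma 1.** *Let $|g|\le B\le R$ and $\tau\ge6RV$. Suppose that $|W_r|\le R^r$ and $|EW_r-g^r|\le2n^{-2}R^r$ for $1\le r\le M$. Then Step 3 is well defined. For large $n$, the law $P$ of its output satisfies*
$${\rm KL}\{N(g,\tau^2)\,\|\,P\}\le C_0\Big\{\frac{(B/\tau)^{2(M+1)}}{(M+1)!}+n^{-4}\Big\},$$
*where $C_0$ is an absolute constant.*

*Proof.* Norms are taken with respect to $\varphi$. For $|v|\le V$ we have $|H_r(v)|\le E(V+|N|)^r$, so
$$|S(v)|\le Ee^{R(V+|N|)/\tau}-1\le Ee^{(1+|N|)/6}-1<1/2.$$
Given the $W_r$, the accepted draw has density proportional to $\varphi(v)\{1+S(v)I(|v|\le V)\}$.

By (2), $\int S\varphi=0$ and $\|S\|_2^2\le\sum_{r\ge1}(R/\tau)^{2r}/r!\le1$. Also ${\rm pr}(|N|>V)\le2n^{-8}$. By Cauchy–Schwarz, the normalizing constant is $1+O(n^{-4})$. With $\bar S=ES$, the unconditional density is therefore $\varphi\Gamma$, where uniformly in $v$,
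$$\Gamma(v)=1+\bar S(v)I(|v|\le V)+O(n^{-4})\ge1/3.$$

The target density on this scale is $\varphi\Lambda$, where $\Lambda(v)=\varphi(v-g/\tau)/\varphi(v)$. By (2),
$$\|\Lambda-1-\bar S\|_2^2=\sum_{r=1}^M\frac{(g^r-EW_r)^2}{r!\,\tau^{2r}}+\sum_{r>M}\frac{(g/\tau)^{2r}}{r!}\le4n^{-4}+\frac{2(B/\tau)^{2(M+1)}}{(M+1)!}.$$
Moreover,
$$\|(\Lambda-1)I(|v|>V)\|_2\le\|\Lambda-1\|_4(2n^{-8})^{1/4}=O(n^{-2}).$$
The divergence is at most $\int\varphi(\Lambda-\Gamma)^2/\Gamma\le3\|\Lambda-\Gamma\|_2^2$, and the claim follows. ∎

**Proof of Theorem 1.** For real $\rho$ we have $\chi(\rho)={\rm pr}(8G>\rho^2)$, where $G$ has the gamma distribution with shape $k$. Hence for $\rho\ge0$ and $r\le k$,
$$\rho^r\chi(\rho)\le E(8G)^{r/2}\le\{8^rE(G^r)\}^{1/2}\le(16k)^{r/2}.$$
With $\rho=|y+\mathrm iN|$, the definition of $\chi$ gives $|\chi(y+\mathrm iN)|\le e^{N^2/4}\chi(\rho)$. Since $Ee^{N^2/4}=\sqrt2$, we obtain $|\psi_r|\le\sqrt2(4\sqrt k)^r$. Thus $|W_r|\le R^r$ with $R=6A\sqrt k$.

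The complex variable $\epsilon+\mathrm iN$ is rotation invariant. The mean value property of entire functions, with integrability supplied by the last bounds, gives
$$E\psi_r(\mu+\epsilon)=\mu^r\chi(\mu).$$
For $|\mu|\le2B$, the Poisson tail $1-\chi(\mu)$ is at most $(B^2/2)^k/k!$. Now $k!=n^{4+o(1)}$, while $C^k=n^{o(1)}$ for every constant $C>0$. By (4), for $r\le M$ and large $n$,
$$|EW_r-g_i^r|\le(2AB)^r(B^2/2)^k/k!\le n^{-2}.\tag{A.1}$$

Because $RV$ has order $\log n/\sqrt{\log\log n}$, Lemma 1 applies when $\tau>C\tau_{n,m}$. The outputs are independent, so Pinsker's inequality gives
$$\Delta_n(\tau)^2\le C_0\Big\{\frac{n(B/\tau)^{2(M+1)}}{(M+1)!}+n^{-3}\Big\}.\tag{A.2}$$
If $M=k$, the right side is at most $n^{-3+o(1)}$. If $M=m$, the inequality $(m+1)!\ge\{(m+1)/e\}^{m+1}$ bounds the first term in braces by $(eB^2\tau_{n,m}^2/\tau^2)^{m+1}$. ∎

**Proof of Theorem 3.** The variables (5) satisfy $|W_r|\le R^r$ with $R=A(u_n+B)$. When $|U_i|\le u_n$, the indicator in (5) equals one at every dose, and (4) gives $E(W_r\mid U_i)=g_i^r$. Hence $|EW_r-g_i^r|\le2n^{-2}R^r$. Lemma 1 gives (A.2) once $\tau\ge6RV$, and we conclude as above. ∎

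**Proof of Corollary 2.** Put $a_r(x)=E\{\phi(x,N)H_r(N)\}$. By (2),
$$\sum_ra_r(x)^2/r!\le1,\qquad E\phi(x,g+N)=\sum_ra_r(x)g^r/r!.$$
Set $W_0=1$ and $\hat\phi=\sum_{r\le k}a_r(x_i)W_r/r!$. By Cauchy–Schwarz,
$$\hat\phi^2\le\sum_{r\le k}\frac{(36A^2k)^r}{r!}\le(36eA^2)^k=n^{o(1)}.$$
By Cauchy–Schwarz and (A.1), the squared bias is at most $en^{-4}+\sum_{r>k}B^{2r}/r!\le n^{-4+o(1)}$. ∎

### A.3 Proof of Theorem 2

Choose $\beta$ so that the values $\beta^{\rm T}x_i$ are distinct. Every array $(f_i,g_i)_{i\le n}$ of points of $[-B,B]^2$ then arises in (1), even with smooth $f$ and $g$. We may therefore draw these pairs independently from a prior. We treat the two terms of $\tau_{n,m}^2$ separately.

**The polynomial term.**

**Lemma 2.** *Let $\Pi_0$ and $\Pi_1$ be priors for one patient's parameters, under which the target effect is bounded by $B$. Suppose that they give the mean response the same law at each available treatment. Suppose also that their $d$th moments of the effect differ by $\kappa>0$. Then for $\tau\ge1$ and every integer $J\ge1$, every design and transformation satisfy*
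$$\Delta_n(\tau)\ge1-\frac1J-\frac{4J^2\,d!\,(1+B^2)^d\,\tau^{2d}}{n\kappa^2}.$$

*Proof.* Consider the $J$ priors $(1-j/J)\Pi_0+(j/J)\Pi_1$, $1\le j\le J$. The law of $Y_i$ given $Z_i$ and the past is the same under all of them. So the trial data, and hence the transformed responses, have one common law.

Under the target law, $n^{-1}\sum_i\tau^dH_d(\tilde Y_i/\tau)$ is an unbiased estimator of the $d$th moment of the effect, with iid terms. Its variance is at most $\tau^{2d}d!(1+B^2)^d/n$, because
$$EH_d(\mu+N)^2=\sum_l\binom dl^2l!\,\mu^{2(d-l)}\le d!(1+\mu^2)^d.$$
The open intervals of radius $\kappa/(2J)$ around the $J$ moments are disjoint. Under the common law, the estimator falls in one of them with probability at most $1/J$. Apply Chebyshev's inequality under the corresponding target law. ∎

Let the levels be $z_0,\dots,z_m$ and put $d=m+1$. Set
$$g=\frac Bd\sum_{b=0}^m\xi_b,\qquad f=-\frac Bd\sum_{b=0}^mz_b\xi_b,\tag{A.3}$$
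where the $\xi_b$ are uniform signs conditioned to have product $-1$ under $\Pi_0$ and $+1$ under $\Pi_1$.

The mean response $f+z_ag$ does not involve $\xi_a$, and any $m$ of the signs are independent and uniform under both priors. So its law is the same under both. The $d$th moments of $g$ differ by $\kappa=2\,d!(B/d)^d\ge2(B/e)^d$. Lemma 2 gives, for $\tau\ge1$,
$$\Delta_n(\tau)\ge1-J^{-1}-J^2\{e^2(1+B^{-2})\,d\,\tau^2n^{-1/d}\}^d.\tag{A.4}$$

**The logarithmic term.** We show that for large $n$ and every design on $[0,1]$,
$$\Delta_n(\tau)\ge1-27n^{-1/2}\quad\text{if}\quad\tau^2\le L\log n/500.\tag{A.5}$$
Adding independent Gaussian noise to the outputs cannot increase total variation, so we may assume $\tau^2=L\log n/500$. Put
$$t=\tfrac12\sqrt{\log n},\qquad\varepsilon=n^{-1/4},\qquad q(v)={\rm pr}(v+\tau N>\tau t).$$
Let $\mathcal C$ be the convex hull of the functions $(u,v)\mapsto E\phi(u+zv+N)$, where $z\in[0,1]$ and $0\le\phi\le1$.

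*Step 1: every $F\in\mathcal C$ satisfies $\sup|F(u,v)-q(v)|\ge\varepsilon$ over $[-B,B]^2$.*

Suppose not, and put $D=F-q$. Differentiating a Gaussian convolution $l$ times inserts a factor $H_l(N)$. Since $z\le1\le\tau$, every partial derivative of $D$ of total order $l$ is bounded by $2\sqrt{l!}$.

The Taylor polynomial of $D$ at the origin, of degree $L-1$, thus differs from $D$ on the square by at most $2(2B)^L/\sqrt{L!}=n^{-1/2+o(1)}$. So it is bounded there by $2\varepsilon$. By Markov's inequality for polynomials, each differentiation multiplies its supremum by at most $L^2/B$. Let $j=\lfloor L/100\rfloor$. All derivatives of $D$ at the origin of order at most $2j$ are then bounded by
$$2\varepsilon(L^2/B)^{2j}=n^{-1/4+1/25+o(1)}\le n^{-1/5}.$$

Write $F=\sum_aw_aE\phi_a(u+z_av+N)$ as a convex combination, and let $\bar\phi=\sum_aw_az_a\phi_a\ge0$. Then $E\bar\phi(N)\le F(0,0)\le q(0)+\varepsilon$. For $l\ge1$,
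$$E\{\bar\phi(N)H_l(N)\}=\partial_u^{l-1}\partial_vF(0,0).$$
Since $q$ does not depend on $u$, this quantity is within $n^{-1/5}$ of $q'(0)$ for $l=1$, and within $n^{-1/5}$ of zero for $2\le l\le2j$.

Let $P=H_j/\sqrt{j!}-H_{j-1}/\sqrt{(j-1)!}$. Then $EP(N)^2=2$ and $E\{NP(N)^2\}=-2\sqrt j$. Gaussian hypercontractivity gives $\|P^2\|_2=\|P\|_4^2\le2\cdot3^j=n^{o(1)}$. Expanding $P^2$ in Hermite polynomials, we find
$$0\le E\{\bar\phi(N)P(N)^2\}\le2q(0)-2\sqrt j\,q'(0)+n^{-1/5+o(1)}.$$
However, $q(0)=n^{-1/8+o(1)}$, $q'(0)=\varphi(t)/\tau\ge tq(0)/\tau$, and $t\sqrt j/\tau\to\sqrt{500}/20>1$. The right side is negative for large $n$, a contradiction. All the bounds are uniform in $F$.

*Step 2: from one patient to the whole trial.*

By Step 1 and the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-B,B]^2$, with $|\nu|$ a probability measure, such that
$$\int q\,d\nu\ge\alpha+\varepsilon,\qquad\alpha=\sup_{F\in\mathcal C}\int F\,d\nu.$$
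Draw $(f_i,g_i)$ independently from $|\nu|$, and let $\sigma_i\in\{-1,1\}$ be the value of $d\nu/d|\nu|$ there. Put
$$T=n^{-1}\sum_i\sigma_iI(\tilde Y_i>\tau t).$$
Under the target law, $T$ has mean $\int q\,d\nu$ and variance at most $1/n$. Hence ${\rm pr}(T>\alpha+2\varepsilon/3)\ge1-9/(n\varepsilon^2)$.

Now let the $\tilde Y_i$ come from any design and transformation. The parameters enter the likelihood only through $\prod_i\varphi(Y_i-f_i-Z_ig_i)$. Given the data and the outputs, the $\sigma_i$ are therefore independent, with means of the form $\bar\sigma(Z_i,Y_i)$. So $T$ has conditional variance at most $1/n$, and conditional mean at most
$$T'=n^{-1}\sum_i\bar\sigma(Z_i,Y_i)_+.$$

Given the past and $Z_i=z$, the pair $(f_i,g_i)$ still has law $|\nu|$. The conditional mean of $\bar\sigma(z,Y_i)_+$ is then
$$\int E\phi(u+zv+N)\,d\nu(u,v),\qquad\phi=I\{\bar\sigma(z,\cdot)>0\},$$
which is at most $\alpha$. Thus $T'$ is at most $\alpha$ plus an average of martingale differences, and this average has variance at most $1/n$.

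Two applications of Chebyshev's inequality give ${\rm pr}(T>\alpha+2\varepsilon/3)\le18/(n\varepsilon^2)$. For fixed parameters, this event depends only on the $\tilde Y_i$. Its two probabilities therefore differ by at most $\Delta_n(\tau)$, which proves (A.5).

**Combining the bounds.** Fix $J\ge2/\delta$, and let $\tau\le c\tau_{n,m}$ with $c$ small. If (A.5) does not apply, then $\tau\ge1$, $m$ is finite and $\tau^2\le2c^2n^{1/d}/d$. In that case (A.4) gives the result, uniformly in $d\ge2$. ∎

### A.4 Proof of Theorem 4

*Part 1.* Let $1\le r<d$. Every homogeneous polynomial of degree $r$ that vanishes at all $\mathbf b(z)$ also vanishes at $\mathbf c$. On the finite-dimensional space of homogeneous polynomials of degree $r$, evaluation at $\mathbf c$ is therefore a finite linear combination of evaluations at points $\mathbf b(z)$.

Randomize uniformly over the finitely many treatments involved for $r<d$. This gives bounded weights with
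$$E[\ell_r(Z)\{\boldsymbol\theta^{\rm T}\mathbf b(Z)\}^r]=(\mathbf c^{\rm T}\boldsymbol\theta)^r\quad\text{for all }\boldsymbol\theta.$$
The proof of Theorem 1 applies with $M=d-1$ and different constants. It gives $\Delta_n(\tau)\to0$ when $\tau^2/n^{1/d}\to\infty$.

For the converse, let $Q$ be a polynomial as in the definition of $d$. Let $\rho$ be a smooth probability density with compact support in $(-B,B)^{K+1}$. For small $\eta>0$, the functions
$$(2B)^{-K-1}\pm\eta\,Q(\partial)\rho$$
are probability densities on the cube. The Fourier transform of $Q(\partial)\rho$ vanishes on each line $\mathbb R\mathbf b(z)$. Hence $\boldsymbol\theta^{\rm T}\mathbf b(z)$ has the same law under both densities.

Integration by parts shows that their $d$th moments of $\mathbf c^{\rm T}\boldsymbol\theta$ differ by $2\eta\,d!\,|Q(\mathbf c)|>0$. Apply Lemma 2, with $B\|\mathbf c\|_1$ in place of $B$, and let $J$ grow slowly. As before, we may assume $\tau\ge1$.

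*Parts 2 and 3.* In both models the vectors $\mathbf b(z)$ span $\mathbb R^{K+1}$, so $d\ge2$. Let $j$ be the first index with $c_j\ne0$, and write $(y_0,\dots,y_K)$ for the argument of $Q$. For categorical treatments, $Q=y_j(y_j-y_0)$ shows that $d=2$. For polynomial effects with $j<K$, so does $Q=y_j^2-y_{j-1}y_{j+1}$.

It remains to treat polynomial effects with $j=K$, where we may take $c_K=1$. The $r$th power of the target is the coefficient of $z^{Kr}$ in $\{\boldsymbol\theta^{\rm T}\mathbf b(z)\}^r$. With a uniform dose, the proof of Theorem 1 applies with weights $\ell_{Kr}$, which are bounded by $(A^K)^r$. For the converse, set $g^{(1)}=\dots=g^{(K-1)}=0$ and apply (A.5) with dose $Z^K$. ∎

### A.5 Proof of Theorem 5

**Construction.** We replace the signs in (A.3) by oscillating functions of the index. Put $\gamma=6\,m!\,p$ and, for $a,b\in\{0,\dots,m\}$,
$$\omega_b=\prod_{a'\ne b}\frac{\gamma+a'}{a'-b},\qquad\lambda_a=\frac{\gamma+a}{m!}\ge6p.$$
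As functions of $\gamma$, the $\omega_b$ are the Lagrange basis polynomials for the nodes $0,-1,\dots,-m$. We use two facts.

(a) $\sum_b\omega_b=1$, and $|\sum_bj_b\omega_b|\to\infty$ for fixed integers $j_b$ that are not all equal. Indeed, this sum is the polynomial in $\gamma$ taking the value $j_b$ at $-b$.

(b) For $a\ne b$, the ratio $\omega_b/\lambda_a=(-1)^b\binom mb\prod_{a'\ne a,b}(\gamma+a')$ is a nonzero integer of size $O(p^{m-1})$.

Let $\xi_0(t)=\sin(\omega_0t)$ and $\xi_b(t)=\cos(\omega_bt)$ for $b\ge1$. Define $g_p$ and $f_p$ by (A.3), with $d=m+1$. The link $g_p$ does not depend on the levels, and it is $O(p^m)$-Lipschitz.

By (a) and parity, $Eg_p(N)\to0$ and $Eg_p(N)^2\to B^2/(2d)$. Since $|g_p|\ge g_p^2/B$, the optimal gain is bounded away from zero.

Expand $g_p^d$ in complex exponentials. By (a), all frequencies diverge except those with $(j_b)=0$ or $\pm(1,\dots,1)$. The last two contribute $d!(B/d)^d2^{-m}\sin t$. Hence
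$$\alpha_p=E\{Ng_p(N)^d\}\to d!\,(B/d)^d\,2^{-m}e^{-1/2}>0.\tag{A.6}$$

**Part 1.** We first convert the pairs of C2 into pairs with the same $\beta$ and any polynomially bounded frequency $\lambda\ge6p$. Let $J=\lceil\lambda^2/(36p)\rceil$ and $\kappa=6\sqrt{pJ}/\lambda$, so that $1\le\kappa^2\le1+1/p$. From $J$ fresh pairs form
$$X=\kappa J^{-1/2}\sum_jX_j,\qquad\Theta=\sum_j\Theta_j\pmod{2\pi}.$$
Accept the result with probability $\exp\{-(1-\kappa^{-2})\|X\|^2/2\}$. The overall acceptance probability is $\kappa^{-p}\ge e^{-1/2}$. An accepted pair has $X\sim N(0,I_p)$ and
$$\Theta=\lambda\beta^{\rm T}X+\sqrt J\,p^{-s}N\pmod{2\pi},$$
with $N$ independent of $X$. Null pairs are mapped to null pairs. Changing the sign of $\Theta$ gives frequency $-\lambda$.

Next we simulate the trial. The function $f_p+z_ag_p$ does not involve $\xi_a$. By (b), it equals $\mu_a(\lambda_at)$ for a known $2\pi$-periodic function $\mu_a$ with Lipschitz constant $O(p^{m-1})$. To produce a patient:

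1. Choose $a$ uniformly and generate a pair $(X,\Theta)$ of frequency $\lambda_a$.
2. Run the design's allocation step on $X$.
3. If it selects $z_a$, report $Y=\mu_a(\Theta)+\epsilon$. Otherwise restore the design's previous state and start again.

The law of $X$ does not depend on $a$. Each attempt therefore succeeds with probability $1/d$, independently of $X$ and of the allocation, and the accepted $(X,Z)$ has the correct law.

Given $(X,Z)$, the law of $Y$ is within total variation $O(p^{m-s})$ of its law in the model, since $J=O(p)$ for these frequencies. Take $s$ large in terms of $m$ and the learner's running time. Then the whole simulated trial is within total variation $o(1)$ of the true one.

Finally, let $\hat z$ be the learner's output. Generate fresh pairs $(X_b,\Theta_b)$ of frequencies $\omega_b$, which is possible by (b), and put
$$G=\frac Bd\Big\{\hat z(X_0)\sin\Theta_0+\sum_{b\ge1}\hat z(X_b)\cos\Theta_b\Big\}\in[-B,B].$$
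With pairs from C2 and $s$ large, $EG$ is the learner's expected gain plus $o(1)$. With null pairs, $EG=0$.

The test that accepts with probability $(1+G/B)/2$ runs in expected polynomial time. It can be stopped at a polynomial bound with an $o(1)$ change in its acceptance probabilities. By C2 its advantage tends to zero, and so does the expected gain.

**Part 2.** With $m+2$ levels the weight $\ell_d$ exists. Put
$$\hat\theta=n^{-1}\sum_i\ell_d(X_i,Z_i)Y_i^dX_i.$$
Applying (4) with $u=f(X_i)+\epsilon_i$ gives $E\hat\theta=\alpha_p\beta$. Also $E\|\hat\theta-\alpha_p\beta\|^2=O(p/n)$. By (A.6), $\hat\beta=\hat\theta/\|\hat\theta\|$ satisfies $E\|\hat\beta-\beta\|=O(\sqrt{p/n})$. The rule $I\{g_p(\hat\beta^{\rm T}x)>0\}$ has expected regret at most
$$E|g_p(\hat\beta^{\rm T}X)-g_p(\beta^{\rm T}X)|=O(p^m\sqrt{p/n}).$$

**Part 3.** Under the regression law, take instead
$$\hat\theta=n^{-1}\sum_i\tau^dH_d(\tilde Y_i/\tau)X_i.$$
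Its mean is $\alpha_p\beta$ and its mean squared error is $O(p\tau^{2d}/n)$. The rule of part 2 then has expected regret
$$O\{(p^{2m+1}n^{-d\eta})^{1/2}\}=O(p^{-1/2}).$$
A polynomial-time transformation with error $o(1)$, followed by this rule, would have expected gain bounded away from zero. This contradicts part 1. ∎
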